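# Influence Functions Approximate Full Conformal Prediction without Convexity: A Sharp $d^{3/2}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate full conformal prediction (ACP) replaces retraining with influence functions. Its guarantees assume a unique minimizer and a well-conditioned Hessian, and neural networks provide neither. We remove both assumptions by adding one random linear term to the training objective, at a cost of $O(\delta)$ in average training loss. Consider any loss with four bounded derivatives in $d$ parameters, convex or not, and any training set of $N$ points. We prove that influence functions then predict the retrained global minimizer with relative error $O\big((d/\delta)^{3/2}/N\big)$, simultaneously for every point that is added or removed. This rate is sharp, even for i.i.d. data. Below the threshold $N\asymp(d/\delta)^{3/2}$, no rule based on derivatives at the trained model achieves a small relative error, whatever their order. Coverage needs less data: for exchangeable examples and a single fit, ACP with a slightly inflated self-influence term contains the true label with probability at least $1-\varepsilon-8d/(\delta N)$.

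## 1 Introduction

Full conformal prediction (CP) turns a learning algorithm into a set predictor with guaranteed coverage, without holding out data (Vovk, Gammerman, and Shafer 2005). Its cost is a large number of retrainings. Abad et al. (2023) avoid them with influence functions (IF), and their method, ACP, performs well on neural networks. Their analysis assumes a convex loss, a unique minimizer and a uniformly invertible Hessian. They leave open whether uniqueness can be relaxed, whether ACP is valid, and whether their direct approximation always beats their indirect one.

The first question reaches beyond CP. Influence functions are routinely applied to non-convex models (Koh and Liang 2017), where they are known to be fragile (Basu, Pope, and Feizi 2021; Bae et al. 2022). Changing one example may move the optimum to another basin. It may also move the optimum along an almost flat direction, where the quadratic model of the loss breaks down. Existing guarantees exclude these failures by assumption.

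We show that both failures can be controlled for every smooth loss, by *tilting* the objective with a Gaussian linear term. The argument has two steps. First, the tilt makes the objective grow quadratically away from its minimizer, over the entire parameter space. Second, minimality forces the third derivative to be small in exactly those directions where the Hessian is small. Together, these make IF accurate once $N\gg d^{3/2}$.

We then prove that this exponent is correct. We construct losses on which IF attains our error bound, and on which every derivative-based method fails below the threshold. Finally, we prove a finite-sample coverage guarantee for ACP that needs only $N\gg d$.

Our results concern global empirical risk minimization (ERM), which is the learner in the definition of ACP. They do not describe a local optimizer that stops elsewhere. The paper is theoretical, and all theorems are proved in Appendix A.

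## 2 Preliminaries

We fix the learning problem, and then recall full CP and its approximation by IF.

### 2.1 Notation and full CP

Let $Z=(z_1,\dots,z_N)$ be the training set. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_H^2=v^\top Hv$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Underlying model.** The model $\theta_Z$ minimizes

$$L_Z(\theta)=\sum_{j=1}^N\ell(z_j,\theta)+N\Omega(\theta)-\langle b,\theta\rangle \tag{1}$$

over $\Theta=\{\theta\in\mathbb R^d:|\theta|\le2\}$. Here $\Omega$ is a regularizer, possibly zero. Standard ERM has $b=0$.

**Assumption 1.** *The functions $\ell(z,\cdot)$ and $\Omega$ are $C^4$ near $\Theta$. On $\Theta$, their derivatives of orders one to four have operator norm at most $1$.*

Any finite radius and any finite bounds reduce to this case by rescaling. For instance, consider a tanh or GELU network of fixed depth with bounded inputs and the cross-entropy loss. On a ball of fixed radius, its derivative bounds do not depend on the widths of the layers.

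We call the model *interior* if $|\theta_Z|\le1$. Weight decay ensures this after rescaling. Indeed, if $\ell\ge0$, $\ell(z,0)\le M_0$ and $\Omega=\lambda_0|\theta|^2$, then $|\theta_Z|\le\sqrt{M_0/\lambda_0}+|b|/(\lambda_0N)$.

**Full CP (deleted).** Let $\hat z=(x,\hat y)$ be a test object with a candidate label. For $i\le N$, let $\alpha_i$ be the loss at $z_i$ of the model retrained with $\hat z$ in place of $z_i$. Let $\alpha_{N+1}=\ell(\hat z,\theta_Z)$. The label $\hat y$ enters the prediction set if

$$\#\{i\le N+1:\alpha_i\ge\alpha_{N+1}\}>\varepsilon(N+1). \tag{2}$$

For exchangeable data, the set contains the true label with probability at least $1-\varepsilon$.

### 2.2 Influence functions

A *change of size $k$* adds to $L_Z$ a function $\psi$ that is a signed sum of at most $k$ losses. The deleted scheme uses $\psi=\ell(\hat z,\cdot)-\ell(z_i,\cdot)$, which has size $2$. Leave-one-out and the ordinary scheme of full CP use changes of size $1$.

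Let $\theta'$ minimize $L_Z+\psi$, and let $H=\nabla^2L_Z(\theta_Z)$. The IF prediction of $\theta'$ is (Hampel 1974)

$$\tilde\theta=\theta_Z-H^{-1}\nabla\psi(\theta_Z).$$

The *indirect* approximation of $\ell(z,\theta')$ is $\ell(z,\tilde\theta)$. The *direct* approximation is

$$\ell(z,\theta_Z)+\langle\nabla\ell(z,\theta_Z),\tilde\theta-\theta_Z\rangle .$$

ACP applies rule (2) to either kind of approximate score.

## 3 Tilted Approximate full Conformal Prediction

We first describe the modification to training, and then state our guarantees.

### 3.1 Approach

Draw $b\sim\mathcal N(0,\sigma^2I_d)$ once, independently of the data. Use this $b$ in (1), both for training and in the definition of every retrained model. The minimizer $\theta_Z$ is then almost surely unique (Appendix A.1). Full CP remains exactly valid, and ACP still needs one fit.

Two quantities summarize the tilt:

$$\delta=\frac{\sigma\sqrt d}{N},\qquad \kappa=\frac{\sigma}{\sqrt d}=\frac{\delta N}{d}.$$

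The first is its cost. The average untilted objective at $\theta_Z$ exceeds its minimum by at most $4|b|/N$, whose expectation is at most $4\delta$. The second is the curvature that the tilt creates.

### 3.2 Theoretical analysis

#### Direct approximation is not always better than indirect

Abad et al. (2023, Condition 1) conjecture that, for convex losses, the direct error never exceeds the indirect one. This is false. For $\ell(z,\theta)=\frac12(z-\theta)^2$, replacing $z_i$ by $\hat z$ leaves the Hessian unchanged. The indirect score is therefore exact, while the direct score errs by $(\hat z-z_i)^2/(2N^2)$.

The conjecture is also unnecessary. The next two theorems show that both approximations have the same worst-case order of error.

#### Consistency of ACP

Our first result assumes nothing about the data or the shape of the risk.

**Theorem 1 (Consistency without convexity).** *Let Assumption 1 hold, and let $Z$ be any training set. Fix $\rho\in(0,1)$ and put $m=\rho\kappa/3$. With probability at least $1-\rho$ over $b$, the following holds whenever $\theta_Z$ is interior.*

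*We have $H\succeq mI$. Moreover, take any change $\psi$ of size $k\le m$ and any minimizer $\theta'$ of $L_Z+\psi$, and put $\eta=k\sqrt{N/m^3}$.*

*(a) If $\eta\le1/50$, then*
$$\|\tilde\theta-\theta'\|_H\le20\,\eta\,\|\theta'-\theta_Z\|_H .$$

*(b) For every $z$, the direct and indirect approximations of $\ell(z,\theta')$ both err by at most*
$$\frac{3k}{m}\min\{1,50\eta\}.$$

A single event covers all removed points, all test objects and all candidate labels. For $k=2$ and fixed $\rho$, the score error is $O(\eta_*/\kappa)$, where

$$\eta_*=\min\Big\{1,\sqrt{N/\kappa^3}\Big\}=\min\Big\{1,\frac{(d/\delta)^{3/2}}{N}\Big\}.$$

At every level $\varepsilon$, the ACP set therefore lies between the two full CP sets obtained by shifting the test score by $\pm O(\eta_*/\kappa)$.

Part (a) bounds the error *relative* to the true change, so it cannot be met by predicting that nothing changes. For fixed $d$ and $\delta$, part (b) gives $O(N^{-2})$, which is the rate familiar from strongly convex problems. The bound stated by Abad et al. is $O(1/N)$, the order of the IF correction itself.

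#### The rate cannot be improved

The next result matches both parts of Theorem 1. It also rules out a Newton step from $\theta_Z$, and influence functions of any order, below the threshold.

**Theorem 2 (Sharpness).** *There are absolute constants $c,C$ with the following property. Suppose that $d\ge C$, $\sqrt{d/N}\le\delta\le c$ and $\delta N\ge Cd$. Let $z_1,\dots,z_N,\hat z$ be i.i.d. from a distribution $P$, and consider the change that replaces $z_1$ by $\hat z$.*

*(a) For some $P$ and some loss satisfying Assumption 1, the following all hold with probability at least $c$:*

- *the model is interior, and $|\alpha_1-\ell(z_1,\theta_Z)|\le C/\kappa$;*
- *both approximations of $\alpha_1$ err by at least $c\,\eta_*/\kappa$;*
- *$\|\tilde\theta-\theta'\|_H\ge c\,\eta_*\|\theta'-\theta_Z\|_H>0$.*

*(b) Suppose also that $N\le c\,(d/\delta)^{3/2}$. Take any rule that predicts $\alpha_1$ from $Z$, $\hat z$, $b$, $\theta_Z$, and the values and derivatives of all orders of the losses at $\theta_Z$. For some $P$ and some loss satisfying Assumption 1, with probability at least $c$, the model is interior, $|\alpha_1-\ell(z_1,\theta_Z)|\le C/\kappa$, and the rule errs by at least $c/\kappa$.*

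The construction shows why dimension matters. A random tilt usually has slope of order $\sigma$ along a given direction. But among exponentially many candidate positions, the best two are tied to within $\sigma/\sqrt d$. We place a flat valley between every pair of candidates. The optimizer then selects a valley along which the tilt almost cancels.

#### Validity of ACP

Write $g_i=\nabla\ell(z_i,\theta_Z)$ and $\hat g=\nabla\ell(\hat z,\theta_Z)$. Let $\lambda$ be the smallest eigenvalue of $H$. If $\lambda<2$, return all labels. Otherwise apply rule (2) to

$$\tilde\alpha_i=\ell(z_i,\theta_Z)+\frac{\lambda}{\lambda-1}\,g_i^\top H^{-1}g_i-g_i^\top H^{-1}\hat g,\qquad \tilde\alpha_{N+1}=\ell(\hat z,\theta_Z). \tag{3}$$

Without the factor $\lambda/(\lambda-1)$, this is direct ACP. The factor changes each score by at most $2/\lambda^2$, so the order of the bound in Theorem 1(b) is unaffected. The probability that the model is interior and $\lambda<2$ is at most $6/\kappa$.

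**Theorem 3 (Finite-sample coverage).** *Assume the bounds on the first two derivatives in Assumption 1. If the training and test examples are exchangeable, the prediction set defined by (3) contains the true label with probability at least*

$$1-\varepsilon-\frac{8d}{\delta N}.$$

The gap is known in advance. When it is smaller than $\varepsilon$, running the method at level $\varepsilon-8d/(\delta N)$ gives coverage at least $1-\varepsilon$. No density condition on the scores is needed.

The proof also allows $H$ to be replaced by a damped, diagonal or Gauss–Newton matrix. It requires only that each example contribute an additive symmetric term of norm at most $1$.

#### Relation to the size of the tilt

Theorems 1 and 2 give two natural operating points.

| Cost of the tilt | Worst-case relative error | IF is consistent if and only if |
|---|---|---|
| $\delta$ a small constant | $\min\{1,\ d^{3/2}/N\}$ | $N\gg d^{3/2}$ |
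| $\delta=\sqrt{d/N}$ | $\min\{1,\ (d^3/N)^{1/4}\}$ | $N\gg d^3$ |

Both rows refer to the range of Theorem 2. In the first row, $\delta$ may also tend to zero slowly. In the second, the tilt costs no more than the usual uniform convergence bound for this class of losses.

The tilt cannot be dropped, even for i.i.d. data and $d=O(\log N)$. In this dimension, choose $n=N^2$ separated wells with centers $\mu_q$. In well $q$, use the loss

$$\tfrac12(z-q/n)^2+\tfrac12|\theta-\mu_q|^2,\qquad z\sim\mathrm{Unif}[0,1],$$

and glue the wells together as in (8) below. With $b=0$, the minimizer is the center whose $q/n$ is closest to the sample mean $\bar z$. All gradients vanish there, so IF predicts no change. The true change in the score is $-(z_i-\bar z)(\hat z-z_i)/N+O(N^{-2})$. The relative error is thus $1$, although the Hessian is perfectly conditioned.

## 4 Related work

Error bounds for IF and approximate cross-validation rely on curvature assumptions (Giordano et al. 2019; Rad and Maleki 2020; Wilson, Kasy, and Mackey 2020). Rubinstein and Hopkins (2026) reduce these to local conditions for convex ERM, and obtain sharp rates for Gaussian logistic regression. For non-convex losses, Schioppa et al. (2023) assume a non-singular Hessian and work in an unspecified neighborhood of the trained model. Mei, Bai, and Montanari (2018) control empirical stationary points when the population risk is strongly Morse. Theorem 1 derives the curvature it needs, and it covers retraining to the global optimum.

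Tailor et al. (2025) extend ACP to regression, and Razafindrakoto, Celisse, and Lacaille (2026) study approximations in kernel spaces. Ndiaye (2022) and Lee and Zhang (2025) obtain validity from a known stability bound. Cho and Awan (2026) use the stability supplied by differential privacy. The tournament correction of Bhattacharyya, Zhang, and Barber (2026) guarantees coverage $1-2\varepsilon$ without assumptions, but generally needs $N$ fits. Theorem 3 uses one fit and assumes smoothness.

Random tilts are a known tool. They appear in private ERM (Chaudhuri, Monteleoni, and Sarwate 2011; Neel et al. 2020) and in approximate co-sufficient sampling (Barber and Janson 2022). The closest results for non-convex problems are the stability bounds for perturbed minimizers of Suggala and Netrapalli (2020) and Block et al. (2022). These control how far a minimizer moves. They do not show that its motion is approximately linear.

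Our proofs adapt three classical ideas. Lemma 1 is a Gaussian form of the contact-set argument behind Jensen's lemma (Crandall, Ishii, and Lions 1992, Lemma A.3). Lemma 2 is an inequality of the type used for non-negative functions by Glaeser (1963) and Fefferman and Phong (1978). The near-ties in Theorem 2 are those of the random energy model (Derrida 1981).

## 5 Conclusion and Future Work

After a random tilt, influence functions approximate full CP for every smooth loss, with no convexity or uniqueness assumption. They capture the effect of retraining when $N\gg(d/\delta)^{3/2}$, and no derivative-based method can do so in general below this threshold. Coverage is approximately valid as soon as $N\gg d/\delta$.

Several questions remain. We do not treat local optimizers or ReLU activations. We have no matching lower bound for $0<\sigma<\sqrt N$, or for the gap in Theorem 3. We also do not know whether bounds on more than four derivatives lower the threshold. Finally, Theorem 2 shows that any general guarantee for larger models must use more structure than Assumption 1.

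## Appendix A: Proofs

### A.1 Effect of the tilt

Call $\theta$ an *$m$-isolated minimizer* of $f$ if

$$f(\theta')\ge f(\theta)+\tfrac m2|\theta'-\theta|^2\qquad\text{for all }\theta'\in\Theta.$$

We use two standard facts.

1. At almost every point, a finite convex function on $\mathbb R^d$ has a unique subgradient, and every selection of its subdifferential is differentiable with a positive semidefinite Jacobian (Rockafellar and Wets 1998, Theorems 12.65 and 13.51).
2. If $T$ is injective on a measurable set $E$ and differentiable at each point of $E$, then $\int_{T(E)}f=\int_E(f\circ T)\,|\det DT|$ for measurable $f\ge0$ (Federer 1969, 3.1.8 and 3.2.5).

Let $F$ be continuous on $\Theta$, and let $\theta_0(b)$ minimize $F-\langle b,\cdot\rangle$. Then $\theta_0(b)$ is a subgradient at $b$ of the convex function $b\mapsto\max_\Theta\{\langle b,\theta\rangle-F(\theta)\}$. By the first fact, it is almost surely unique.

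**Lemma 1.** *Let $\Phi$ be $C^2$, with $\nabla^2\Phi\succeq mI$ and $|\nabla\Phi|\le R$ on $\Theta$, where $m>0$. For every Borel set $A$,*

$$\Pr\big[F+\Phi-\langle b,\cdot\rangle\text{ has an $m$-isolated minimizer in }A\big]\ \ge\ \Pr[\theta_0(b)\in A]-\frac{3R}{2\kappa}.$$

*Proof.* We may assume $R\le\kappa$. Let $E$ be the set of $b$ at which the first fact applies and $\theta_0(b)\in A$. Define

$$T(b)=b+\nabla\Phi(\theta_0(b)).$$

Then

$$F+\Phi-\langle T(b),\cdot\rangle=\big(F-\langle b,\cdot\rangle\big)+\big(\Phi-\langle\nabla\Phi(\theta_0(b)),\cdot\rangle\big).$$

The point $\theta_0(b)$ minimizes the first term, and it is an $m$-isolated minimizer of the second. So it is an $m$-isolated minimizer of the sum. Hence every tilt in $T(E)$ belongs to the event in the lemma.

It follows also that $T(b)$ determines $\theta_0(b)$, and therefore $b$. So $T$ is injective. On $E$ we have $\det DT=\det(I+\nabla^2\Phi\,D\theta_0)\ge1$, because a product of two positive semidefinite matrices has non-negative eigenvalues.

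Let $\nu$ be the density of $b$. Since $|T(b)-b|\le R$ and $e^{-x}\ge1-x$, the second fact gives

$$\Pr[b\in T(E)]\ge\int_E\nu(T(b))\,db\ge\int_E\nu(b)\Big(1-\frac{R|b|}{\sigma^2}-\frac{R^2}{2\sigma^2}\Big)db\ge\Pr[E]-\frac R\kappa-\frac{R^2}{2\sigma^2}.$$

The last step uses $\mathbb E|b|\le\sigma\sqrt d$. Finally, $R\le\kappa\le\sigma$ gives $R^2/(2\sigma^2)\le R/(2\kappa)$. ∎

Take $\Phi=\frac m2|\theta|^2$, $F=f-\Phi$ and $A=\Theta$, so that $R=2m$. For every continuous $f$ we obtain

$$\Pr\big[f-\langle b,\cdot\rangle\text{ has an $m$-isolated minimizer}\big]\ge1-3m/\kappa. \tag{4}$$

### A.2 ACP consistency

By (4), with probability at least $1-\rho$, the point $\theta_Z$ is an $m$-isolated minimizer of $L_Z$. Assume this event and $|\theta_Z|\le1$. The rest of the argument is deterministic.

We have $\nabla L_Z(\theta_Z)=0$ and $mI\preceq H\preceq2NI$. Also $\|\nabla^4L_Z\|\le2N$ on $\Theta$. Let $D=\nabla^3L_Z(\theta_Z)$.

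**Lemma 2.** *For all $u,v\in\mathbb R^d$,*

$$|D[u,u,v]|\le18\sqrt{N/m}\;|u|\,\|u\|_H\|v\|_H .$$

*Proof.* Let $|w|=1$ and $0<s\le1$. Both points $\theta_Z\pm sw$ lie in $\Theta$. Minimality and Taylor's theorem give

$$0\le\frac{s^2}2\|w\|_H^2-\frac{s^3}6|D[w,w,w]|+\frac{Ns^4}{12}.$$

Choose $s=\|w\|_H/\sqrt{2N}\le1$. By homogeneity, we get

$$|D[w,w,w]|\le5\sqrt N\,\|w\|_H|w|^2\qquad\text{for every }w.$$

For unit vectors $u,v$, apply this bound to each term on the right of

$$6D[u,u,v]=D[(u+v)^{\otimes3}]-D[(u-v)^{\otimes3}]-2D[v^{\otimes3}].$$

It gives $|D[u,u,v]|\le9\sqrt N(\|u\|_H+\|v\|_H)$. Hence, for general $u$ and $v$,

$$|D[u,u,v]|\le9\sqrt N\,|u|\,\big(\|u\|_H|v|+|u|\,\|v\|_H\big).$$

To conclude, use $|\cdot|\le\|\cdot\|_H/\sqrt m$. ∎

*Proof of Theorem 1.* Write $v=\theta'-\theta_Z$, $\tilde v=\tilde\theta-\theta_Z$ and $e=v-\tilde v$. We have $|\nabla\psi|\le k$ and $\|\nabla^2\psi\|\le k$. Isolation and the optimality of $\theta'$ give

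$$\tfrac m2|v|^2\le L_Z(\theta')-L_Z(\theta_Z)\le\psi(\theta_Z)-\psi(\theta')\le k|v|.$$

Together with $H\succeq mI$, this yields

$$|v|\le2k/m,\qquad|\tilde v|\le k/m,\qquad\|\tilde v\|_H\le k/\sqrt m. \tag{5}$$

Since $k\le m$, we have $\tilde\theta\in\Theta$. The losses are $1$-Lipschitz, so both approximations err by at most $3k/m$. This proves (b) when $\eta>1/50$.

Now let $\eta\le1/50$. Since $m\le2N$, we have $k/m\le\sqrt2\,\eta$. So $|v|<1$, and $\theta'$ is a stationary point of $L_Z+\psi$. Expanding this condition at $\theta_Z$ gives

$$He=-\tfrac12D[v,v,\cdot]-\varrho,\qquad|\varrho|\le\tfrac N3|v|^3+k|v|.$$

Take the inner product with $e$, and apply Lemma 2 and (5):

$$\|e\|_H\le\Big(9\sqrt{\tfrac Nm}\,|v|+\frac{N|v|^2}{3m}+\frac km\Big)\|v\|_H\le\Big(18\eta+\tfrac43\eta^2+\sqrt2\,\eta\Big)\|v\|_H\le20\eta\,\|v\|_H .$$

This is (a).

Since $\|v\|_H\le\|\tilde v\|_H+\|e\|_H$ and $20\eta\le0.4$, it follows that $\|e\|_H\le34\eta\|\tilde v\|_H$. By (5), $|e|\le34\eta k/m$. The indirect error is at most $|e|$. The direct error is at most $|e|+\frac12|v|^2\le37\eta k/m$. This proves (b). ∎

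### A.3 Sharpness

*Proof of Theorem 2.* We take $\Omega=0$. It suffices to construct a loss whose first four derivatives are bounded by an absolute constant $M$. Indeed, dividing the loss by $M$ has the same effect on the minimizers as multiplying $\sigma$ by $M$.

The hypotheses give $\sigma^2\ge N$, $d\le\delta^2N$ and $C\le\kappa\le\delta N$. We choose the loss at random, and fix a good realization at the end.

**Step 1: two nearly tied candidates.** Let $u_1,\dots,u_n$ be independent uniform unit vectors. The number $n$ is chosen below, with $2\le n\le n_0=\lfloor e^{d/10^5}\rfloor$. An example is a vector $z\in[-1,1]^n$. Under $P$, its coordinates are independent standard normals conditioned on $[-1,1]$. Put

$$G_a=\langle b,u_a\rangle,\qquad S_a=\sum_{j=2}^Nz_{j,a},\qquad E_a=G_a+S_a .$$

Given $b$, the $E_a$ are i.i.d., centered, and sub-Gaussian with variance proxy $|b|^2/d+N$. So $h_n=\mathbb E\max_{a\le n}E_a\le2\sigma\sqrt{\log n}$.

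Let $(1)$ and $(2)$ index the two largest $E_a$, and let $\gamma_n=E_{(1)}-E_{(2)}$. By symmetry, $h_n-h_{n-1}=\mathbb E\gamma_n/n$. Therefore

$$\sum_{n=2}^{n_0}\frac{\mathbb E\gamma_n}{n}\le2\sigma\sqrt{\log n_0}.$$

Hence some $n\le n_0$ has $\mathbb E\gamma_n\le C\sigma/\sqrt d=C\kappa$. Fix this $n$.

We also need $G_{(1)}$ to be close to $G_{(2)}$. Given $b$, the variable $G_a$ has a log-concave density. The density of $S_a$ is $e^{-s^2/(2N)}$ times a log-concave function, because strong log-concavity is preserved under convolution. The conditional density of $S_a$ given $b$ and $E_a$ has the same form. Its variance is therefore at most $N$, by the Brascamp–Lieb inequality. See Saumard and Wellner (2014) for both facts.

For independent log-concave summands, the conditional mean of each summand is non-decreasing in their sum (Efron 1965). The two conditional means add up to the sum, so each is $1$-Lipschitz. Thus

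$$\mathbb E\big[(G_{(1)}-G_{(2)})^2\mid b,E_1,\dots,E_n\big]\le\gamma_n^2+2N .$$

Apply Markov's inequality twice, and recall that $1\le\kappa\le N$. For an absolute constant $K$, with probability at least $0.9$,

$$X:=\frac{\gamma_n}2+\frac{(G_{(1)}-G_{(2)})^2}{2N}\le K\kappa. \tag{6}$$

By Markov's inequality and sub-Gaussian union bounds, the following also hold with probability at least $0.9$:

$$|\langle u_a,u_{a'}\rangle|\le\tfrac1{100}\ \ (a\ne a'),\qquad|b|\le\tfrac N{100},\qquad\max_a|S_a|\le\tfrac N{100}. \tag{7}$$

**Step 2: the loss.** Suppose the $u_a$ satisfy (7). For each pair $p=(a,a')$ with $a<a'$, put

$$\mu_p=\tfrac12(u_a+u_{a'}),\qquad w_p=u_a-u_{a'}.$$

The balls $\mathcal B_p$ of radius $1/4$ around the $\mu_p$ are disjoint and lie in the unit ball. The *core* of $\mathcal B_p$ is the concentric ball of radius $1/8$. In $\mathcal B_p$, write

$$\theta=\mu_p+t\,w_p+\theta^\perp,\qquad\theta^\perp\perp w_p .$$

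Then $|t|\le1/5$.

Fix a smooth function $B\not\equiv0$, supported in $(0,1)$, with $|B^{(s)}|\le1/2$ for $0\le s\le4$. Let $\phi$ be uniform on $[0,1]$, and let $(\omega_q)_{q\in\mathbb Z}$ be independent uniform signs. Set $\Lambda=1000K\kappa$ and

$$V(t)=\frac\Lambda2t^2+\Lambda r^2\sum_q\omega_q\,B\Big(\frac tr+\phi-q\Big).$$

For part (a), take $r=\max\{\sqrt{\Lambda/N},\,K'/\Lambda\}$, where $K'$ is a large constant depending only on $B$. For part (b), take $r=1/(4\Lambda)$.

In both cases $r\ge\sqrt{\Lambda/N}$. In part (b) this follows from the extra hypothesis, which makes $\kappa^3/N$ small. By the choice of $c$ and $C$ in the theorem, the quantities $r$, $\Lambda/N$ and $1/\Lambda$ are as small as we need. We have $\Lambda/2\le V''\le3\Lambda/2$. The function $V/N$ and its first four derivatives are bounded by $1$ for $|t|\le1/5$.

Let $\zeta_p$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the core and supported in $\mathcal B_p$. Define

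$$\begin{aligned}f_p(z,\theta)&=\tfrac12|\theta^\perp|^2+V(t)/N-(\tfrac12+t)z_a-(\tfrac12-t)z_{a'},\\ \ell(z,\theta)&=1+\sum_p\zeta_p(\theta)\big(f_p(z,\theta)-1\big).\end{aligned} \tag{8}$$

The supports are disjoint, so the first four derivatives of $\ell$ are bounded by an absolute constant.

**Step 3: the selected well.** Let $L^\circ$ be $L_Z$ with $z_1$ set to $0$ and the bumps in $V$ deleted. It does not depend on $z_1$, $\hat z$, $\phi$ or $\omega$.

Under (7), $\sum_jf_p(z_j,\theta)\le N$ on $\mathcal B_p$. So on $\mathcal B_p$,

$$L^\circ(\theta)\ge\frac N2|\theta^\perp|^2-\langle b,\theta^\perp\rangle+\frac\Lambda2t^2-(\tfrac12+t)E_a-(\tfrac12-t)E_{a'}, \tag{9}$$

with equality on the core. The part involving $\theta^\perp$ is minimized at $b^\perp/N$, where $b^\perp$ is the projection of $b$ orthogonal to $w_p$. Its minimum is

$$-\frac{|b|^2}{2N}+\frac{(G_a-G_{a'})^2}{2N|w_p|^2}.$$

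In the well of the pair $\{(1),(2)\}$, the point with $t=0$ and $\theta^\perp=b^\perp/N$ lies in the core. The value of $L^\circ$ there is at most $-|b|^2/(2N)-E_{(1)}+X$. Outside all wells, $L^\circ\ge N-2|b|$, which is larger.

The minimizer of $L^\circ$ therefore lies in some well $p=(a,a')$. By (9), it satisfies

$$(\tfrac12+t)(E_{(1)}-E_a)+(\tfrac12-t)(E_{(1)}-E_{a'})\le X .$$

Both weights are at least $3/10$, and both differences are non-negative. So by (6), $s_0=E_a-E_{a'}$ satisfies $|s_0|\le4X\le\Lambda/250$. The right side of (9) is strictly convex and is minimized inside the core, at $t=s_0/\Lambda$. This point is consequently the minimizer of $L^\circ$.

By (4), with probability at least $0.9$ this minimizer is $(\kappa/30)$-isolated. Every point outside $\mathcal B_p$ then has a value larger by at least $\kappa/3840$.

The objectives before and after the swap each differ from $L^\circ$ by at most $1+\Lambda r^2/2$. This is less than $\kappa/7680$. So both are minimized in the same well $\mathcal B_p$, for all values of $z_1$, $\hat z$, $\phi$ and $\omega$.

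Put $\xi=z_{1,a}-z_{1,a'}$, $\hat\xi=\hat z_a-\hat z_{a'}$ and $\Delta=\hat\xi-\xi$. The analogue of (9), with $V$ in place of $\Lambda t^2/2$, applies to both objectives. Their minimizers lie in the core and have $\theta^\perp=b^\perp/N$. Their coordinates $t_0$ and $t_1$ solve

$$V'(t_0)=s_0+\xi,\qquad V'(t_1)=s_0+\hat\xi. \tag{10}$$

The events used so far hold together with probability at least $0.7$, and they do not involve $z_1$, $\hat z$, $\phi$ or $\omega$. Condition on the remaining variables. With probability at least $c$, we then also have $|\xi|\ge1/2$ and $|\Delta|\ge1/2$. Assume this from now on.

By (10), $|t_1-t_0|\asymp1/\Lambda$. As a function of $t$, the loss of $z_1$ equals a constant plus $-\xi t+V(t)/N$. Its slope has absolute value between $1/4$ and $3$. Hence $|\alpha_1-\ell(z_1,\theta_Z)|\asymp1/\Lambda$.

With $y=t/r+\phi$ and $q=\lfloor y\rfloor$, the equation $V'(t)=s$ becomes

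$$y+\omega_qB'(y-q)=Y,\qquad Y=\phi+\frac s{\Lambda r}. \tag{11}$$

The left side is increasing, has slope in $[1/2,3/2]$, and fixes the integers. So $q=\lfloor Y\rfloor$, whatever the signs are. The fractional part of $Y$ is uniform, and $\omega_q$ is a uniform sign independent of $Y$. Therefore the fractional part of $y$ has density at least $1/2$ on $(0,1)$.

**Step 4: part (a).** Fix an interval $I\subset(0,1)$ on which $|B'''|\ge c$. With probability at least $c$, the fractional part of $t_0/r+\phi$ lies in the middle third of $I$. We have $|t_1-t_0|/r\le8/K'$. So for $K'$ large enough, $|V'''|\asymp\Lambda/r$ on the whole segment between $t_0$ and $t_1$.

The Hessian is block diagonal in $(t,\theta^\perp)$. Hence IF leaves $\theta^\perp$ unchanged and predicts $\tilde t=t_0+\Delta/V''(t_0)$. Apply Taylor's theorem to the inverse function of $V'$. For some $t'$ between $t_0$ and $t_1$,

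$$|t_1-\tilde t|=\frac{\Delta^2\,|V'''(t')|}{2V''(t')^3}\asymp\frac1{\Lambda^2r}.$$

The relative parameter error is thus of order $1/(\Lambda r)\asymp\eta_*$. The indirect score error is of order $1/(\Lambda^2r)\asymp\eta_*/\kappa$.

The direct and indirect scores differ by $O(1/(N\Lambda))$. This is smaller than the indirect error by a factor $O(\Lambda r/N)$. So the direct error has the same order.

**Step 5: part (b).** Here $\Lambda r=1/4$, so the values of $Y$ in (11) for $t_0$ and $t_1$ differ by at least $2$. Let $Y_1$ be the value for $t_1$, and put $q_1=\lfloor Y_1\rfloor$.

Flipping $\omega_{q_1}$ changes neither $\theta_Z$ nor any loss in a neighborhood of $\theta_Z$. The rule therefore receives the same input for both signs.

With probability at least $c$, we have $|B'(Y_1-q_1)|\ge c$. The solutions of (11) for the two signs then lie on opposite sides of $Y_1$, each at distance at least $2c/3$ from it. The two possible values of $t_1$ thus differ by order $r\asymp1/\Lambda$.

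The two possible values of $\alpha_1$ also differ by order $1/\Lambda$, since flipping a sign changes $V/N$ by at most $\Lambda r^2/N$. The signs are equally likely. So the rule errs by at least $c/\kappa$ with conditional probability at least $1/2$.

In both parts, the stated event has probability at least $c$ on average over $(u_a)$, $\phi$ and $\omega$. It therefore has probability at least $c$ for some fixed realization in which the $u_a$ satisfy (7). ∎

### A.4 ACP validity

*Proof of Theorem 3.* Fix $N+1$ examples, and write $\ell_j=\ell(z_j,\cdot)$. Define

$$L_+=\sum_{j\le N+1}\ell_j+N\Omega,\qquad H_+=\nabla^2L_+,\qquad s_j=\ell_j+\tfrac12\nabla\ell_j^\top H_+^\dagger\nabla\ell_j .$$

All of these are functions of $\theta$, and $\dagger$ denotes the pseudo-inverse. Let

$$A_j=\big\{\theta\in\Theta:\#\{i:s_i(\theta)\ge s_j(\theta)\}>\varepsilon(N+1)\big\}.$$

Every $\theta$ belongs to at least $(1-\varepsilon)(N+1)$ of the sets $A_j$.

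Suppose that $z_j$ is the test example and that the model trained on the others lies in $A_j$. We claim that $z_j$ is covered. This is clear if $\lambda<2$.

Otherwise put $\tau=\lambda/(\lambda-1)$. At the trained model, $\|H_+-H\|\le1$. Hence $\tau^{-1}H\preceq H_+\preceq\tau H$. We also have

$$g_i^\top H^{-1}\hat g\le\frac\tau2\,g_i^\top H^{-1}g_i+\frac1{2\tau}\,\hat g^\top H^{-1}\hat g .$$

Substituting into (3), for every $i\ne j$,

$$\tilde\alpha_i-\ell_j\ \ge\ \Big(\ell_i+\frac\tau2\,g_i^\top H^{-1}g_i\Big)-\Big(\ell_j+\frac1{2\tau}\,\hat g^\top H^{-1}\hat g\Big)\ \ge\ s_i-s_j .$$

So every index counted in the definition of $A_j$ is also counted by rule (2). This proves the claim.

Now apply Lemma 1 with

$$F=L_+-|\theta|^2,\qquad\Phi_j=|\theta|^2-\ell_j .$$

We have $\nabla^2\Phi_j\succeq I$ and $|\nabla\Phi_j|\le5$. The function $F+\Phi_j-\langle b,\cdot\rangle$ is the training objective when $z_j$ is held out. Therefore

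$$\Pr_b[z_j\text{ is covered when held out}]\ge\Pr_b[\theta_0(b)\in A_j]-\frac{15}{2\kappa}.$$

The point $\theta_0(b)$ does not depend on $j$. Averaging over $j$ thus gives at least $1-\varepsilon-8/\kappa$. By exchangeability, the expectation of this average over the examples is the coverage probability. ∎
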